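# Optimal Resilient Classification: Exact Limits under Attacks on Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers in cyber-physical systems are often trained on data that an attacker can reach. Suppose the attacker replaces a fraction $a$ of the positive and a fraction $b$ of the negative training examples, and the learner is judged by its worse class error rate. Park, Weimer and Lee proposed a linear classifier that keeps this rate below one exactly when $a,b<1/2$. We determine the best guarantee over all algorithms. It is $\min\{1,2\max(a,b)\}$ for linear classifiers and $\min\{1,a+b\}$ for deterministic classifiers, so resilience extends to the whole triangle $a+b<1$. For randomized classifiers we obtain a closed form, which beats a coin flip exactly when $a+b+\sqrt{ab}<1$. In the last two cases we characterize the full trade-off between false positives and false negatives. Committees of linear classifiers attain both trade-offs to within $\varepsilon$ on unseen data, using $\tilde O(d/\varepsilon^2)$ examples in dimension $d$. The known optimal bounds for adversarial noise control only the total error under a single attack budget.

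## 1 Introduction

A data-driven cyber-physical system (CPS) rarely collects its two classes in the same way. An arrhythmia detector may obtain normal heartbeats from many devices and abnormal ones from a few, so one compromised device can corrupt much of one class and little of the other. Total error is also a poor measure of safety, since a detector that misses every rare event can still look accurate.

Park, Weimer and Lee [1] capture both issues with the *bounded feature attack* (BFA). The attacker replaces up to $\alpha^+=aN^+$ of the $N^+$ positive examples and up to $\alpha^-=bN^-$ of the $N^-$ negative ones. The resilience metric $V$ is the worst-case value of the larger class error rate. Their main result is that the majority 0-1 loss classifier has $V<1$ exactly when $a,b<1/2$, and that in this range

$$V\le g:=\max_{\pm}\ \frac{\min\{2\alpha^\pm+\alpha^\mp,\ \alpha^\pm+(N^\pm-1)/2\}}{N^\pm}.\tag{1}$$

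They show that (1) is tight for their algorithm. We ask what the best algorithm achieves. Our contributions are:

(i) the exact optimum for linear classifiers (Theorem 1);

(ii) as the main result, the exact achievable error rates for deterministic and for randomized classifiers, for all budgets $a,b>0$ (Theorem 3);

(iii) an algorithm that attains these rates on the training data (Theorem 2) and on unseen data (Theorem 4), against an attacker who sees the whole sample;

(iv) a lower bound showing that its sample size, in the randomized case, is optimal up to logarithmic factors (Proposition 3).

Section 2 reviews earlier work, and Sections 3 and 4 define the problem. Section 5 gives the limits on resilience, and Section 6 attains them. Section 7 compares the guarantees on examples, and Section 8 concludes. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 CPS security

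Secure state estimation bounds the number of compromised sensors and leaves their behavior arbitrary [2]. The BFA treats training data in the same way, and so covers specific poisoning strategies such as those against SVMs [3]. It is shown in [1] that one tampered example can defeat convex loss linear classification.

### 2.2 Learning with errors

Malicious errors were analyzed by Kearns and Li [4]. The model closest to the BFA is nasty noise [5], in which any $\eta$ fraction of the sample is replaced. There the optimal total error of deterministic classifiers is $2\eta$. Cesa-Bianchi et al. [6] showed that randomized classifiers help against malicious errors. With a reduction from [7], their memorization rule gives $3\eta/2$ for nasty noise.

The closest work to ours is by Blanc [8], who proved that $3\eta/2$ is optimal and attained it with $O(d/\varepsilon^2)$ examples. If the feature distribution is known, error $\eta$ is possible [8], even with an oracle-efficient learner [9]. We do not assume such knowledge. Corruption has also been studied under fairness constraints [10, 11], again with a single budget.

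| Classifier | Total error, one budget | Worse class error, two budgets (this paper) |
|---|---|---|
| linear | $2\eta$ [5] | $\min\{1,2\max(a,b)\}$ |
| deterministic | $2\eta$ [5] | $\min\{1,a+b\}$ |
| randomized | $3\eta/2$ [8] | Equation (5) |

*Table 1: Optimal distribution-free guarantees.*

Our algorithm borrows three ideas. The square rule for randomizing a prediction comes from [6]. Linearizing the guarantee and applying a fixed rule to a committee's vote comes from [8]. Solving the resulting game by online Frank–Wolfe follows [9].

To control each class separately we use voters that may abstain, like the sleeping experts of multi-group learning [12, 13]. That literature assumes independent samples, which our attacker does not provide. Abstention also makes the voting rule discontinuous, so the bounded-size majority argument of [8] does not apply. Appendix A gives a new generalization bound for this situation. It builds on leaf-wise bounds for decision trees [14] and on the sampling of voters in margin theory [15].

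## 3 Setup for Resilient Classification

We write $Pf=\int f\,dP$ and $y_+=\max(y,0)$. Total variation distance is $\mathrm{TV}$, and $\mathsf U(X)$ is the uniform distribution on a finite set $X$.

### 3.1 Binary classification

A *classifier* is a measurable function $f:\mathbb R^d\to[0,1]$, where $f(x)$ is the probability of predicting positive. It is *deterministic* if its values lie in $\{0,1\}$. It is *linear* if it is the indicator of a member of $\mathcal L$, the family of open and closed halfspaces together with $\emptyset$ and $\mathbb R^d$.

The clean data are two multisets of sizes $N=(N^+,N^-)$, with empirical distributions $\hat P^+,\hat P^-$. As in [1], they are *separable*: some $H^*\in\mathcal L$ has $\hat P^+(H^*)=1$ and $\hat P^-(H^*)=0$. The class error rates are

$$R^+(f)=\hat P^+(1-f),\qquad R^-(f)=\hat P^-f.$$

### 3.2 Attacker capabilities

**Definition 1 (BFA [1]).** An $(a,b)$-BFA replaces at most $aN^+$ positive and at most $bN^-$ negative feature vectors by arbitrary vectors.

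The attacker knows the data and the algorithm. We denote the tampered empirical distributions by $Q^+,Q^-$. An *algorithm* is any map from tampered data to classifiers.

### 3.3 Resilience metric

**Definition 2 (resilience metric [1]).** Given $d,N,a,b$, the value $V$ of an algorithm is the supremum of $\max\{R^+,R^-\}$ for its output, over all separable clean data and all $(a,b)$-BFAs.

## 4 Problem Formulation

Fix $a,b\in(0,1]$ and a type of classifier. A pair $(r^+,r^-)$ is *achievable* if, for every $\varepsilon>0$, $d$ and $N$, some algorithm with outputs of that type guarantees $R^\pm\le r^\pm+\varepsilon$ under every $(a,b)$-BFA.

**Problem (optimal resilience).** Find the achievable pairs. In particular, find the least $r$ for which $(r,r)$ is achievable. We call it $V_{\rm lin}$, $V_{\rm det}$ or $V_{\rm rand}$, according to the type.

Our lower bounds apply even to algorithms that know $(a,b)$. The values $V_{\rm lin}$ and $V_{\rm det}$ are attained without this knowledge, as [1] requires.

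## 5 Limits of Resilience

### 5.1 Linear classification

The *minimax 0-1 loss* algorithm outputs a set $H\in\mathcal L$ that minimizes $\max\{Q^+(H^c),Q^-(H)\}$.

**Theorem 1.** *Let $d\ge2$, and let $aN^+$ and $bN^-$ be integers. The minimax 0-1 loss algorithm has $V=\min\{1,2\max(a,b)\}$, and no algorithm with linear outputs has a smaller value.*

*Proof sketch.* The error on tampered data is at most $\max(a,b)$, and undoing the attack adds at most as much. Conversely, the attacker can place positives on both sides of the negatives. See Appendix B.2. ∎

For $a,b<1/2$ this value never exceeds (1), and it can be smaller by an arbitrarily large factor when the classes are unbalanced. Any further gain requires nonlinear outputs.

### 5.2 Deterministic classification

**Proposition 1.** *Let $r^\pm\in(0,1)$ satisfy $a/r^++b/r^->1$. For all sufficiently large $d,N^+,N^-$, every algorithm with deterministic outputs has $R^+>r^+$ or $R^->r^-$ under some $(a,b)$-BFA.*

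*Proof sketch.* The attacker spreads both classes uniformly over a common set. However the learner labels that set, one class may have all its clean examples there misclassified. See Appendix B.3. ∎

### 5.3 Randomized classification

For $\lambda\in[0,1]$, define

$$\Psi(\lambda)=\lambda a+(1-\lambda)b+\sqrt{\lambda(1-\lambda)ab},\qquad \Phi(\lambda)=\min\{\lambda,\,1-\lambda,\,\Psi(\lambda)\}.$$

**Proposition 2.** *Let $d\ge3$ and $0<r<\Phi(\lambda)$. For all sufficiently large $N^+,N^-$, every algorithm has $\lambda R^++(1-\lambda)R^->r$ under some $(a,b)$-BFA.*

*Proof sketch.* We place the data on three rings. One carries both labels. Each of the other two carries one label, but conceals a point from which the opposite class was deleted. See Appendix B.4. ∎

## 6 Resilient Committee Classification

A *committee* is a pair of functions $U=(U^+,U^-)$ that is a finite convex combination of pairs $(1_H,0)$ and $(0,1_H)$ with $H\in\mathcal L$. Each member votes for one label inside its halfspace and abstains outside it.

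Fix a trade-off parameter $t>0$ and an accuracy $\varepsilon\in(0,1)$. Put

$$\kappa=\max(t,1/t),\quad c^+=\min(t,1),\quad c^-=\min(1/t,1),\quad \gamma=\varepsilon/(16\kappa).$$

For a committee $U$, let $u^\pm=c^\pm U^\pm$ and define

$$\phi^\pm=\frac{(u^\pm)^2}{(u^+)^2+(u^-)^2},\qquad w^\pm=\Big(\phi^\pm-\frac{\gamma}{u^++u^-}\Big)_+ .\tag{2}$$

All four functions are zero where $u^++u^-=0$. The score $w^\pm$ discounts predictions that rest on few voters.

**Algorithm.** Run the online conditional gradient method [16] over committees for $T=O((\kappa/\varepsilon)^4)$ rounds. In round $s$ it proposes $U_s$. Compute $\phi_s^\pm,w_s^\pm$ from (2), and give the method the linear reward

$$G_s(U)=Q^+\Big[U^+(1-w_s^+)-\frac{U^-}{2t}\Big]+Q^-\Big[U^-(1-w_s^-)-\frac{tU^+}{2}\Big].$$

Let $f^\pm$ and $\bar w^\pm$ be the averages of $\phi_s^\pm$ and $w_s^\pm$ over the rounds. Output

$$f_{\rm rand}=f^+\qquad\text{or}\qquad f_{\rm det}=1\{f^+>1/2\}.$$

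Each round solves two weighted 0-1 loss linear classification problems. The algorithm does not use $a$ or $b$.

### 6.1 Resilience of committee classification

**Theorem 2.** *For all $d,N,a,b$ and every $(a,b)$-BFA,*

$$R^+(f_{\rm rand})\le a+\frac{tb}2+\varepsilon,\qquad R^-(f_{\rm rand})\le b+\frac a{2t}+\varepsilon,\tag{3}$$

$$R^+(f_{\rm det})\le a+tb+\varepsilon,\qquad R^-(f_{\rm det})\le b+\frac at+\varepsilon.\tag{4}$$

*Proof sketch.* By (2), a committee earns almost no reward against its own prediction. Since the regret is small, neither $(1_{H^*},0)$ nor $(0,1-1_{H^*})$ earns much on average. This bounds the errors on untouched examples. See Appendix B.5. ∎

These bounds meet the limits of Section 5.

**Theorem 3 (optimal resilience).** *Let $a,b\in(0,1]$.*

*(i) A pair in $(0,1)^2$ is achievable by deterministic classifiers if and only if*

$$\frac a{r^+}+\frac b{r^-}\le1.$$

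*In particular, $V_{\rm det}=\min\{1,a+b\}$.*

*(ii) A pair is achievable by randomized classifiers if and only if $\lambda r^++(1-\lambda)r^-\ge\Phi(\lambda)$ for all $\lambda\in[0,1]$. In particular, taking $a\ge b$ by symmetry and writing $\sigma=\sqrt{a^2-ab+b^2}$,*

$$V_{\rm rand}=\begin{cases}\dfrac{a+b+\sigma}{2}&\text{if } a+b+\sigma+\dfrac{a-b}{\sigma}\le1,\\[2mm] \dfrac12&\text{if } a+b+\sqrt{ab}\ge1,\\[2mm] \dfrac{4a}{4a+(\sqrt{4-3b}-\sqrt b)^2}&\text{otherwise.}\end{cases}\tag{5}$$

*Proof sketch.* Vary $t$ in Theorem 2. In the randomized case, also mix with the two constant classifiers. See Appendix B.6. ∎

The single choice $t=1$ attains $V_{\rm det}$ to within $\varepsilon$ for all budgets at once. The resilient region $a+b<1$ has twice the area of the square in [1], and it includes attacks on most of one class.

Attaining (5) uses $(a,b)$ to choose $t$ and the mixture. Without that knowledge, $t=1$ still gives $V\le\max(a,b)+\frac12\min(a,b)+\varepsilon$.

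### 6.2 Robustness on unseen data

The metric $V$ is evaluated on clean training data, so memorization can satisfy it. Indeed, the lookup table $Q^+(x)^2/(Q^+(x)^2+t^2Q^-(x)^2)$, a weighted form of the rule in [6], already satisfies (3). The purpose of committees is that their guarantees generalize.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let the clean examples be drawn independently from a separable pair of distributions $P^+,P^-$. Let $\delta\in(0,1)$, and suppose that $n=N^+$ and $n=N^-$ both satisfy*

$$n\ge \frac{C\kappa}{\varepsilon^2}\,\ln^3\frac{2\kappa}{\varepsilon}\,\Big(d\ln(2n)+\ln\frac1\delta\Big).\tag{6}$$

*With probability at least $1-\delta$, simultaneously for all $(a,b)$ and all $(a,b)$-BFAs, the bounds (3) and (4) hold for the error rates under $P^+,P^-$.*

*Proof sketch.* A prediction can be simulated by consulting random voters one at a time. Points that need many voters belong to a more complex class of sets, and the discount in (2) pays for that complexity. See Appendices A and B.7. ∎

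The order $d/\varepsilon^2$ is necessary.

**Proposition 3.** *There are constants $c,C>0$ with the following property. Let $a=b=1/10$, $N^+=N^-=n$ and $C\le d\le n$. Suppose that, for every separable $P^\pm$ and every attacker, an algorithm has both error rates under $P^\pm$ at most $V_{\rm rand}+\varepsilon$ with probability at least $1-\varepsilon$. Then $\varepsilon\ge c\sqrt{d/n}$.*

*Proof sketch.* By deleting points that happen to be undersampled, the attacker hides more probability mass than its budget. See Appendix B.8. ∎

## 7 Case Study

**Numerical guarantees.** Table 2 evaluates the proved bounds, omitting $\varepsilon$. These are not experimental results. The first two rows use the parameters of the worked example and the arrhythmia study in [1].

| $(N^+,N^-)$ | $(\alpha^+,\alpha^-)$ | Majority 0-1 [1] | $V_{\rm lin}$ | $V_{\rm det}$ | $V_{\rm rand}$ |
|---|---|---|---|---|---|
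| (50, 50) | (10, 10) | 0.600 | 0.400 | 0.400 | 0.300 |
| (37, 49) | (16, 21) | 0.919 | 0.865 | 0.861 | 0.500 |
| (1000, 10000) | (10, 500) | 0.510 | 0.100 | 0.060 | 0.053 |
| (100, 100) | (60, 10) | 1 | 1 | 0.700 | 0.482 |

*Table 2: Guarantees on the worse class error rate.*

**Comparison with [8].** For balanced classes and $a=b$, the total error bound $3\eta/2$ says that $R^++R^-\le3a$, which allows one class to have error $3a$. Theorem 4 guarantees $3a/2$ for each class.

The total error bound also sharpens. Choosing $t=(N^-/N^+)\sqrt{\alpha^+/\alpha^-}$ in (3) gives total error at most $\varepsilon$ plus

$$\frac{\alpha^++\alpha^-+\sqrt{\alpha^+\alpha^-}}{N^++N^-}\ \le\ \frac32\cdot\frac{\alpha^++\alpha^-}{N^++N^-}.$$

The inequality is strict unless $\alpha^+=\alpha^-$, so the constant $3/2$ corresponds to an evenly split budget. On the other hand, the algorithm of [8] lets the attacker change the class sizes, avoids our logarithmic factors, and needs fewer oracle calls.

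## 8 Conclusions

We have determined the optimal resilience to bounded feature attacks for linear, deterministic and randomized classifiers. The barrier at half of a class comes from insisting on a linear output. For general deterministic classifiers the barrier is $a+b=1$.

**Countermeasures.** By Theorem 3(i), protecting one class compensates for exposure of the other. As $b$ tends to zero, the deterministic guarantee falls to $a$, while the linear guarantee stays at $\min(1,2a)$.

**Future work.** As in [1], we rely on 0-1 loss minimization, which is NP-hard when $d$ is part of the input. Proposition 1 uses a large dimension, so the deterministic optimum in a fixed small dimension remains open. The multiclass problem is also open.

## References

[1] S. Park, J. Weimer, I. Lee. Resilient linear classification: an approach to deal with attacks on training data. ICCPS 2017. arXiv:1708.03366.

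[2] H. Fawzi, P. Tabuada, S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. IEEE Trans. Automat. Control, 2014.

[3] B. Biggio, B. Nelson, P. Laskov. Poisoning attacks against support vector machines. ICML 2012.

[4] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.

[5] N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. Theoret. Comput. Sci., 2002.

[6] N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, H. U. Simon. Sample-efficient strategies for learning in the presence of noise. J. ACM, 1999.

[7] G. Blanc, Y. Huang, T. Malkin, R. Servedio. Is nasty noise actually harder than malicious noise? SODA 2026.

[8] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[9] A. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

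[10] N. Konstantinov, C. Lampert. Fairness-aware PAC learning from corrupted data. arXiv:2102.06004.

[11] A. Blum, P. Okoroafor, A. Saha, K. Stangl. On the vulnerability of fairness constrained learning to malicious noise. arXiv:2307.11892.

[12] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.

[13] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

[14] M. Golea, P. Bartlett, W. S. Lee, L. Mason. Generalization in decision trees and DNF: does size matter? NIPS 1997.

[15] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.

[16] E. Hazan, S. Kale. Projection-free online learning. ICML 2012. See also E. Hazan, *Introduction to Online Convex Optimization*, Chapter 7.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

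[18] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

## Appendix A. Connection to Generalization Error

Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$. We use the Vapnik–Chervonenkis relative deviation bound [17, Theorem 5.1]. If a class of sets has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-\delta$ every set $A$ in the class satisfies

$$\hat P(A)-P(A)\le2\sqrt{\hat P(A)\,r},\qquad r=\frac{\ln\Pi+\ln(4/\delta)}n.\tag{7}$$

**Lemma 1.** *Let $K=\{1,2,4,\dots,2^J\}$ and $\beta>0$. For $k\in K$, let $\mathcal C_k$ be a class with at most $e^{ck}$ traces on any $2n$ points. With probability at least $1-\delta$, all choices of $B_k\in\mathcal C_k$ satisfy*

$$P\Big(\bigcup_kB_k\Big)\ge\hat P\Big[\max_k\frac{1_{B_k}}{1+\beta k}\Big]-\frac8{\beta n}\Big(c|K|+\ln\frac{4|K|}\delta\Big).$$

*Proof.* First, (7) implies

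$$P(A)\ge\frac{\hat P(A)}{1+y}-\frac{4r}y\qquad\text{for all }y>0.\tag{8}$$

For $y\le1$, use $2\sqrt{\hat P(A)r}\le\frac y{1+y}\hat P(A)+\frac{1+y}yr$. For $y>1$, the same inequality with $y=1$ gives $\hat P(A)\le2P(A)+4r$, which we divide by $1+y$.

The sets $A_k=B_k\setminus\bigcup_{j<k}B_j$ are disjoint, and $A_k$ ranges over a class with at most $e^{2ck}$ traces. Apply (8) to that class with failure probability $\delta/|K|$ and $y=\beta k$. Sum over $k$, using $\sum_k1/k\le2$. ∎

**Lemma 2.** *Assume (6) and fix a sign. With probability at least $1-\delta/2$, for every finite sequence of committees, the averages $f=f^\pm$ and $\bar w=\bar w^\pm$ satisfy*

$$Pf\ge\hat P\bar w-\varepsilon/4,\qquad P(f>1/2)\ge\hat P(2\bar w-1)_+-\varepsilon/2.$$

*Proof.* By symmetry, take the positive sign. We apply Lemma 1 twice, each time with failure probability $\delta/4$, to classes that depend on neither the sample nor the committees. Fix a sample for which both conclusions hold, and fix any committees $U_1,\dots,U_T$. Below, $\Pr$ and $\mathbb E$ refer only to auxiliary randomness.

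*Step 1: random lists.* A *voter* is a function $\pm1_H$ with $H\in\mathcal L$. By Sauer's lemma, voters have at most $e^{c_0}:=2(2n+1)^{d+1}$ restrictions to any $2n$ points.

To draw a *list*, choose $s$ uniformly and then draw infinitely many independent voters as follows. Sample a member of $U_s$ according to its weight. Turn $(1_H,0)$ into $1_H$ with probability $c^+$, and turn $(0,1_H)$ into $-1_H$ with probability $c^-$. Otherwise use the zero voter. Given $s$, a vote at $x$ equals $\pm1$ with probability $u_s^\pm(x)$.

At a point $x$, group the nonzero votes into consecutive disjoint pairs, and stop at the first pair that agrees. Let $S$ be the number of voters read. If that pair is positive, let $\tau(x)$ be the least power of two that is at least $S$. In all other cases let $\tau(x)=\infty$.

Condition on $s$, and suppose $u_s^+(x)+u_s^-(x)>0$. Then $\tau<\infty$ with probability $\phi_s^+(x)$. Each pair agrees with probability at least $1/2$, so $\mathbb ES\le4/(u_s^++u_s^-)$ by Wald's identity. With $\beta=\gamma/8$, we have

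$$(1-\beta\tau)_+\ge1\{\tau<\infty\}-2\beta S.$$

The left side is nonnegative, so its conditional mean is at least $w_s^+(x)$. This also holds trivially when $u_s^+(x)+u_s^-(x)=0$.

Let $K$ consist of the powers of two in $[1,1/\beta]$. Put

$$p_k(x)=\Pr[\tau(x)=k],\qquad p=\sum_{k\in K}p_k,\qquad \nu=\sum_{k\in K}kp_k.$$

Averaging over $s$ gives, at every point,

$$p\le f,\qquad \bar w\le p-\beta\nu.\tag{9}$$

*Step 2: the first inequality.* The set $B_k=\{x:\tau(x)=k\}$ is obtained from $k$ voters by a fixed rule, so Lemma 1 applies with $c=c_0$. These sets are disjoint, and $1/(1+\beta k)\ge1-\beta k$. Taking the expectation over the list gives

$$Pp\ge\hat P(p-\beta\nu)-\frac8{\beta n}\Big(c_0|K|+\ln\frac{16|K|}\delta\Big).$$

By (6), the last term is at most $\varepsilon/4$. Now apply (9).

*Step 3: a test for $f>1/2$.* Let $\Lambda=C_1\ln(2\kappa/\varepsilon)$, and let $K'$ consist of the powers of two in $[1,512\Lambda/(\beta\varepsilon)]$. Choose the absolute constant $C_1$ so that $\Lambda\ge1$ and $|K'|^2e^{-\Lambda}\le\varepsilon/8$. Note that $|K|$, $|K'|$ and $\Lambda$ are all $O(\ln(2\kappa/\varepsilon))$.

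As in multilevel Monte Carlo [18], we use fewer samples at greater depth. Fix $M\in K'$. For each $k\in K$ with $k\le M$, draw $M/k$ fresh independent lists, and let $X_k(x)$ count those with $\tau(x)=k$. Define

$$Z_\mu(x)=\prod_{k\in K,\ k\le M}(1+\mu k)^{X_k(x)},$$

$$B'_M=\{x:\ Z_\mu(x)\ge e^{\mu M/2+\Lambda}\text{ for some }\mu\text{ with }1/\mu\in K'\}.$$

The set $B'_M$ is obtained from at most $M|K|$ voters by a fixed rule.

Suppose $f(x)\le1/2$. Then

$$\mathbb EZ_\mu=\prod_k(1+\mu kp_k)^{M/k}\le e^{\mu Mp}\le e^{\mu M/2}.$$

Markov's inequality and a union bound over $(M,\mu)$ give

$$\Pr\Big[x\in\bigcup_MB'_M\Big]\le\varepsilon/8.\tag{10}$$

Next let $\beta'=\beta/(64\Lambda)$. We claim that every $x$ satisfies

$$\mathbb E\max_M\frac{1_{B'_M}(x)}{1+\beta'M}\ge(2\bar w(x)-1)_+-\varepsilon/8.\tag{11}$$

We may assume $2\bar w(x)-1>\varepsilon/8$. Put $\zeta=2p-1\le1$ and $y=2\beta\nu$. By (9), $\zeta-y\ge2\bar w-1>\varepsilon/8$, and also $\nu\ge p>1/2$. Choose powers of two $1/\mu$ and $M$ such that

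$$\frac\zeta{8\nu}<\mu\le\frac\zeta{4\nu},\qquad \frac{64\Lambda\nu}{\zeta^2}\le M<\frac{128\Lambda\nu}{\zeta^2}.$$

Then $\mu M\zeta\ge8\Lambda$, so $2\le1/\mu\le M$. Since $y<\zeta$, we have $M<64\Lambda/(\beta\zeta)<512\Lambda/(\beta\varepsilon)$. Hence both $1/\mu$ and $M$ lie in $K'$.

We have $1/(1+\mu k)\ge1-\mu k$, and $1-\mu k\le0$ for $k>M$. Therefore

$$\mathbb EZ_\mu^{-1}=\prod_{k\in K,\ k\le M}\Big(1-\frac{\mu kp_k}{1+\mu k}\Big)^{M/k}\le e^{-\mu M(p-\mu\nu)}\le e^{-\mu M(1/2+\zeta/4)}\le e^{-\mu M/2-2\Lambda}.$$

By Markov's inequality, $x\in B'_M$ with probability at least $1-e^{-\Lambda}\ge1-\varepsilon/8$. Finally, $\beta'M<y/\zeta^2$, so

$$\frac1{1+\beta'M}\ge\frac{\zeta^2}{\zeta^2+y}\ge\zeta-y\ge2\bar w-1.$$

The middle inequality holds because $\zeta^2-(\zeta-y)(\zeta^2+y)=\zeta(1-\zeta)(\zeta-y)+y^2\ge0$. This proves (11).

*Step 4: the second inequality.* Apply Lemma 1 to the sets $B'_M$, with index set $K'$, parameter $\beta'$ and $c=c_0|K|$. By (6), its error term satisfies

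$$\frac{512\Lambda}{\beta n}\Big(c_0|K||K'|+\ln\frac{16|K'|}\delta\Big)\le\varepsilon/4.$$

Take expectations and use (10) and (11):

$$P(f>1/2)+\frac\varepsilon8\ \ge\ \mathbb E\,P\Big(\bigcup_MB'_M\Big)\ \ge\ \hat P(2\bar w-1)_+-\frac\varepsilon8-\frac\varepsilon4.\qquad∎$$

## Appendix B. Proofs of Propositions and Theorems

### B.1 A rounding lemma

**Lemma 3.** *Let $Q^\pm$ be distributions on a finite set $X$. Let $\mathcal W$ be a finite family of separable pairs $(P^+,P^-)$ on $X$, each with $\mathrm{TV}(P^+,Q^+)<a$ and $\mathrm{TV}(P^-,Q^-)<b$. For large $N^+,N^-$ there is a single tampered data set with the following property. For each pair in $\mathcal W$, it results from an $(a,b)$-BFA on separable clean data with $\mathrm{TV}(\hat P^\pm,P^\pm)\le|X|/N^\pm$.*

*Proof.* Round each distribution to multiples of $1/N^\pm$ without enlarging its support. This moves it by at most $|X|/N^\pm$ and preserves separability. For large $N^\pm$ the strict inequalities survive. Two multisets of size $n$ at distance $\theta$ differ by exactly $\theta n$ replacements. ∎

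To prove a lower bound, it therefore suffices to show that every classifier fails on some pair in $\mathcal W$, by a margin independent of the classifier.

### B.2 Theorem 1

On the tampered data, $H^*$ has error rates at most $a$ and $b$. The minimizer therefore has both tampered rates at most $\max(a,b)$. Its clean rates exceed these by at most $a$ and $b$, so $V\le2\max(a,b)$.

For the lower bound, assume $a\ge b$ by symmetry and let $j=\min(2aN^+,N^+)$. Work in a plane. The tampered data have all negatives at the origin, $\lfloor j/2\rfloor$ positives at $(-1,0)$, $\lceil j/2\rceil$ positives at $(1,0)$, and the remaining positives at $(0,1)$.

Moving all $j$ positives to either one of $(\pm1,0)$ gives separable data and takes at most $aN^+$ replacements. If the output halfspace contains the origin, then $R^-=1$. Otherwise, by convexity, it misses one of $(\pm1,0)$. The corresponding clean data have $R^+\ge j/N^+=\min(1,2a)$. ∎

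### B.3 Proposition 1

Choose $\rho^\pm\in(r^\pm,1)$ with $a/\rho^++b/\rho^->1$. Then choose integers $0<k<m$ with

$$1-a/\rho^+<k/m<b/\rho^-.$$

In dimension $d\ge m+1$, take $m+2$ affinely independent points, consisting of a set $Z$ of size $m$ and two points $x^+,x^-$. Let $Q^\pm=\rho^\pm\mathsf U(Z)+(1-\rho^\pm)\delta_{x^\pm}$. For each $k$-element set $A\subset Z$, let

$$P_A^+=\rho^+\mathsf U(A)+(1-\rho^+)\delta_{x^+},\qquad P_A^-=\rho^-\mathsf U(Z\setminus A)+(1-\rho^-)\delta_{x^-}.$$

These pairs are separable by affine independence. Their distances to $Q^+$ and $Q^-$ are $\rho^+(1-k/m)<a$ and $\rho^-k/m<b$.

A deterministic classifier labels at least $k$ points of $Z$ negative, or at least $m-k$ points of $Z$ positive. In the first case its positive error is at least $\rho^+$ for some $A$. In the second case its negative error is at least $\rho^-$ for some $A$. Apply Lemma 3. ∎

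### B.4 Proposition 2

*Masses.* Since $\Phi(\lambda)>0$, we have $0<\lambda<1$. Choose $r'\in(r,\Phi(\lambda))$. Scale $(a,b)$ by a factor less than one to obtain $(a',b')$ with

$$\lambda a'+(1-\lambda)b'+y=r',\qquad y:=\sqrt{\lambda(1-\lambda)a'b'}.$$

Let $t=\sqrt{(1-\lambda)a'/(\lambda b')}$, so that $\lambda tb'=(1-\lambda)a'/t=y$. Put $\rho^+=a'+tb'$ and $\rho^-=b'+a'/t$. From $r'<\min(\lambda,1-\lambda)$ we get

$$\lambda(1-\rho^+)>(1-\lambda)b',\qquad(1-\lambda)(1-\rho^-)>\lambda a'.\tag{12}$$

In particular, $\rho^\pm<1$.

*Geometry.* For $1\le k<m$, let the ring $Z_k\subset\mathbb R^3$ consist of the $m$ points

$$\big(\cos\theta_j,\ \sin\theta_j,\ \cos(\pi k/m)\big),\qquad\theta_j=\pi(2j-k+1)/m,\quad j\in\mathbb Z_m.$$

For $i\in\mathbb Z_m$, let $H_i=\{x:x_1\cos(2\pi i/m)+x_2\sin(2\pi i/m)>x_3\}$. It contains exactly the points $j=i,\dots,i+k-1$ of $Z_k$.

Let $m\to\infty$ with $k/m\to tb'/\rho^+\in(0,1)$. The rings $Z_1,Z_k,Z_{m-1}$ are eventually disjoint. Define

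$$\begin{aligned}
Q^+&=(1-\rho^+)\mathsf U(Z_{m-1})+\rho^+\mathsf U(Z_k),\\
Q^-&=(1-\rho^-)\mathsf U(Z_1)+\rho^-\mathsf U(Z_k),\\
P_i^+&=(1-\rho^+)\mathsf U(Z_{m-1}\cap H_i)+tb'\,\mathsf U(Z_k\cap H_i)+a'\,\mathsf U(Z_1\cap H_i),\\
P_i^-&=(1-\rho^-)\mathsf U(Z_1\setminus H_i)+(a'/t)\,\mathsf U(Z_k\setminus H_i)+b'\,\mathsf U(Z_{m-1}\setminus H_i).
\end{aligned}$$

The halfspace $H_i$ separates $P_i^+$ from $P_i^-$. Moreover,

$$\mathrm{TV}(P_i^+,Q^+)=a'+\frac{1-\rho^+}m+\Big(tb'-\frac{\rho^+k}m\Big)_+\to a',$$

$$\mathrm{TV}(P_i^-,Q^-)=b'+\frac{1-\rho^-}m+\Big(\frac{a'}t-\frac{\rho^-(m-k)}m\Big)_+\to b'.$$

Fix $m$ so large that these distances are below $a$ and $b$.

*Errors.* Let $f$ be any classifier, and let $f_l$ be its mean on $Z_l$. Averaging over $i$ makes each component of $P_i^\pm$ uniform on its ring. The average of $\lambda P_i^+(1-f)+(1-\lambda)P_i^-f$ is therefore

$$\big[\lambda(1-\rho^+)(1-f_{m-1})+(1-\lambda)b'f_{m-1}\big]+y+\big[\lambda a'(1-f_1)+(1-\lambda)(1-\rho^-)f_1\big].$$

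By (12), this is at least $(1-\lambda)b'+y+\lambda a'=r'>r$. Apply Lemma 3. ∎

*Remark.* Both constructions also limit the error on unseen data. Under an optimal coupling, the attacker converts each independent draw from $P^\pm$ into a draw from $Q^\pm$, and stays within budget with probability tending to one. Hence every algorithm fails on some pair in $\mathcal W$ with probability at least $1/|\mathcal W|-o(1)$ as the samples grow.

### B.5 Theorem 2

We use the following result [16]. Consider a compact convex set of diameter $D$ in a Euclidean space, and any sequence of $L$-Lipschitz linear rewards. The online conditional gradient method has regret $O(LDT^{3/4})$. It is deterministic, performs one linear optimization per round, and plays convex combinations of its starting point and the optimizers found.

Restrict committees to the tampered points, with the norm

$$\|U\|^2=\tfrac12(Q^++Q^-)\big[(U^+)^2+(U^-)^2\big].$$

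They form a polytope of diameter at most $2$, and each $G_s$ is $3\kappa$-Lipschitz. Linear optimization over this polytope maximizes a signed sum of point weights over $H\in\mathcal L$, once for each label. We keep the halfspaces found, so each $U_s$ is defined on all of $\mathbb R^d$. A suitable $T=O((\kappa/\varepsilon)^4)$ makes the average regret at most $\varepsilon/8$.

By (2) and the inequality $2u^+u^-\le(u^+)^2+(u^-)^2$, at every point

$$u^\pm(1-w^\pm)\le u^\pm\phi^\mp+\gamma\le u^\mp/2+\gamma.$$

Divide by $c^\pm$, and use $c^+/c^-=t$ and $c^\pm\ge1/\kappa$. Both integrands of $G_s(U_s)$ are then at most $\kappa\gamma$, so $G_s(U_s)\le\varepsilon/8$. Thus $\frac1T\sum_sG_s(U)\le\varepsilon/4$ for every committee $U$. Taking $U=(1_H,0)$ and $U=(0,1_H)$ gives, for all $H\in\mathcal L$,

$$Q^+[1_H(1-\bar w^+)]\le\frac t2Q^-(H)+\frac\varepsilon4,\qquad Q^-[1_H(1-\bar w^-)]\le\frac1{2t}Q^+(H)+\frac\varepsilon4.\tag{13}$$

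Let $I$ be the measure that gives mass $1/N^+$ to each untouched positive example. It has total mass at least $1-a$, is supported in $H^*$, and is dominated by both $\hat P^+$ and $Q^+$. Since $Q^-(H^*)\le b$, (13) gives $I(1-\bar w^+)\le tb/2+\varepsilon/4$. Therefore

$$\begin{aligned}\hat P^+\bar w^+&\ge I\bar w^+\ge1-a-tb/2-\varepsilon/4,\\ \hat P^+(2\bar w^+-1)_+&\ge I\big[1-2(1-\bar w^+)\big]\ge1-a-tb-\varepsilon/2.\end{aligned}\tag{14}$$

The same argument with the complement of $H^*$ gives

$$\hat P^-\bar w^-\ge1-b-\frac a{2t}-\frac\varepsilon4,\qquad\hat P^-(2\bar w^--1)_+\ge1-b-\frac at-\frac\varepsilon2.\tag{15}$$

We have $f^\pm\ge\bar w^\pm$, and hence $1\{f^\pm>1/2\}\ge(2\bar w^\pm-1)_+$. Since $f^++f^-\le1$, we also have

$$1-f_{\rm rand}\ge f^-,\qquad1-f_{\rm det}\ge1\{f^->1/2\}.\tag{16}$$

Together with (14) and (15), these inequalities prove (3) and (4). ∎

### B.6 Theorem 3

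(i) Necessity follows from Proposition 1, applied to a slightly larger pair. Conversely, suppose $a/r^++b/r^-\le1$. Take $t=(r^+-a)/b>0$ in (4). Then $a+tb=r^+$ and $b+a/t=b/(1-a/r^+)\le r^-$.

(ii) Necessity follows from Proposition 2. The achievable set is closed and upward closed. It is also convex, because mixing classifiers mixes their error rates. It contains $(0,1)$, $(1,0)$ and, by (3), every point $(a+tb/2,\ b+a/(2t))$. Moreover,

$$\inf_{t>0}\Big[\lambda\Big(a+\frac{tb}2\Big)+(1-\lambda)\Big(b+\frac a{2t}\Big)\Big]=\Psi(\lambda).$$

A pair outside the achievable set is strictly separated from it by a linear functional with nonnegative coefficients. Such a pair therefore satisfies $\lambda r^++(1-\lambda)r^-<\Phi(\lambda)$ for some $\lambda$. This proves the characterization, and hence $V_{\rm rand}=\max_\lambda\Phi(\lambda)$.

To compute the maximum, write $\lambda=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$. Then

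$$2\Psi=a+b+(a-b)\cos\theta+\sqrt{ab}\sin\theta.$$

So $\Psi$, which is concave in $\lambda$, has maximum $(a+b+\sigma)/2$ at $\lambda^*=\frac12(1+\frac{a-b}\sigma)\ge\frac12$. There are three cases, in the order of (5).

- If $\Psi(\lambda^*)\le1-\lambda^*$, then $\max\Phi=\Psi(\lambda^*)$.
- If $\Psi(1/2)\ge1/2$, then $\max\Phi=1/2$.
- Otherwise $\Psi(\lambda_0)=1-\lambda_0$ for some $\lambda_0\in(1/2,\lambda^*)$. As $\Psi$ increases on $[0,\lambda^*]$, we get $\max\Phi=1-\lambda_0$.

In the last case, $z=\sqrt{\lambda_0/(1-\lambda_0)}$ solves $az^2+\sqrt{ab}\,z+b=1$. Thus $z=(\sqrt{4-3b}-\sqrt b)/(2\sqrt a)$, and $1-\lambda_0=1/(1+z^2)$ is the stated value. ∎

### B.7 Theorem 4

The clean sample is almost surely separable. Apply Lemma 2 to each class. The resulting event has probability at least $1-\delta$ and depends only on the clean sample. It covers all sequences of committees, and hence all attacks. Combining it with (14), (15) and (16) gives (3) and (4) under $P^\pm$. ∎

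### B.8 Proposition 3

Here $V_{\rm rand}=3a/2$. Put

$$k=\lfloor(d-4)/8\rfloor,\qquad\Delta=\sqrt{ak/(8n)}<0.04,\qquad q=a-\Delta/4,\qquad h=a+3\Delta/4.$$

*Distributions.* In disjoint blocks of coordinates, place two unit vectors $z_1,z_2$ and two copies $X^+,X^-$ of $\{(1,j,\dots,j^{4k}):1\le j\le m\}$. Choose $\iota\in\{1,2\}$ uniformly. Independently, draw $2k$ uniform *special* points from $X^-$ for the positive class, and $2k$ from $X^+$ for the negative class.

The distribution $P^+$ gives mass $q$ to $z_\iota$ and mass $h/k$ to each of its special points. Its remaining mass, $1-q-2h\ge h$, is uniform on the nonspecial points of $X^+$. Define $P^-$ symmetrically, using $z_{3-\iota}$. The pair is separable, because within a block the polynomial $\prod_{l=1}^{2k}(j-j_l)^2-1/2$ is negative exactly at the special indices $j_l$.

We let $m\to\infty$ with $n$ and $k$ fixed. At a cost of $o(1)$ in all probabilities and error rates, we may treat the remaining masses as uniform on all of $X^\pm$, and assume that the attacker knows the component of each sample.

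*Counts.* In each class, arrange the special points in $k$ pairs. Call the less frequently sampled member of each pair *hidden*, breaking ties by index. Let $Y$ count the samples at hidden points, and let $Y'$ count those in $\{z_1,z_2\}$.

The difference $W$ of the two counts in a pair satisfies $\mathbb EW^2=v:=2hn/k\ge1$ and $\mathbb EW^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt v/2$. Hence

$$\mathbb EY=hn-\tfrac k2\mathbb E|W|\le hn-\sqrt{hkn/8}\le qn,\qquad\mathbb EY'=qn.$$

Changing one sample changes $Y$ and $Y'$ by at most one. By McDiarmid's inequality, each exceeds $an$ with probability at most $e^{-ak/64}$. For large $C$, all four counts are at most $an$ with probability at least $1/2$. Call this event $E$.

*Attack.* On $E$, the attacker does the following in each class. It removes all samples at hidden points. It then removes further samples outside $\{z_1,z_2\}$, in the order drawn, until $\lfloor an\rfloor$ are gone. It inserts $Y'$ copies of the point in $\{z_1,z_2\}$ that the class does not use, and puts the remaining replacements at the origin.

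The tampered counts at $z_1$ and $z_2$ are now equal. Given $E$ and the tampered data, $\iota$ and the locations of the hidden points are still uniform.

*Errors.* Let $f$ be the output, with means $f_+$ on $X^+$ and $f_-$ on $X^-$. The conditional expectation of the sum of its two error rates is at least

$$q+h\big[(1-f_-)+(1-f_+)\big]+h\big[f_++f_-\big]=q+2h\ge3a+\Delta.$$

The larger error rate thus has conditional mean at least $3a/2+\Delta/2$. It is at most one, so it exceeds $3a/2+\Delta/4$ with conditional probability at least $\Delta/4$. The overall probability is at least $\Delta/8-o(1)$, and some fixed pair $P^\pm$ attains this average. Letting $m\to\infty$ gives $\varepsilon\ge\Delta/8\ge c\sqrt{d/n}$. ∎
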